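# Sustained Oscillations in Certified Power Networks: A Sharp Threshold for Lossy Swing Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun certify an equilibrium point (EP) of the lossy swing equations by a local test. The angles must lie in a polyhedron $\Delta$ on which all synchronizing coefficients are positive, and each machine must satisfy $L_{ii}\le D_i^2/(2M_i)$. We ask whether a trajectory that passes this test at every instant must converge. Replace the constant $1/2$ by $\gamma$, and consider connected networks with an EP in $\Delta$ and trajectories that stay in a compact part of $\Delta$. We prove that convergence is guaranteed if and only if $\gamma\le1/4$. For every $\gamma>1/4$ we construct networks that satisfy the inequality at all angles and have a stable EP, yet have a periodic orbit, an open set of permanently oscillating solutions, and positive topological entropy inside $\Delta$. The successive peaks of one rotor angle can follow any prescribed continuous interval map to any accuracy. One lossy line, with any positive $R/X$ ratio, is enough. These are existence results: the networks are large, their ratings vary widely, and some lines operate near the boundary of $\Delta$.

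## I. Introduction

A grid whose operating point keeps moving calls for stability tests that are cheap and local. For swing equations with transfer conductances, Gholami and Sun [1], building on the work of Skar [2], gave such a test. Suppose that all synchronizing coefficients are positive at an EP, and let $L_{ii}$ be their sum at machine $i$. If $L_{ii}\le D_i^2/(2M_i)$ for all $i$, where $M_i$ and $D_i$ are the inertia and damping, then the EP is asymptotically stable.

The test was proposed for real-time monitoring. It can be evaluated at any state, whether or not the system is at rest, and a version in [3] does not depend on the angles at all. The theorem behind it, however, concerns only a neighborhood of an EP. This raises two questions.

(i) If every machine passes the test at every instant of a trajectory, must the trajectory converge?

(ii) If not, which constant restores convergence, and what dynamics can occur above that constant?

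For *lossless* networks, the energy function gives a positive answer to (i) for all inertias and dampings. *Lossy* networks have no general energy function [4]. Synchronization has been proved for small inertia and strong coupling, by singular perturbation [5] and by diameter estimates [6]. Baesens and MacKay [7] showed that cooperative networks of overdamped second-order units preserve a partial order. Their overdamping condition corresponds to the constant $1/4$. Losing that order does not by itself imply losing convergence, and [1] shows that linear stability survives up to $1/2$. Recent alternatives to the test, such as [8], also concern the linearization.

Losses are known to create oscillations through Hopf bifurcations [9], [10], and chaos can occur near separatrices [11]. Both mechanisms involve states at which the test fails. Question (i) is instead of Markus–Yamabe type, since the Jacobian is stable at every point of the trajectory. The Markus–Yamabe and Kalman conjectures are false in general [12], [13]. Those counterexamples do not settle (i), because here the coupling is sinusoidal, the admittance matrix is symmetric, and every interaction is attractive. We know of no earlier answer for constants in $(1/4,1/2]$.

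This paper makes two contributions.

- We show that $1/4$ is the exact constant for trajectories that stay in a compact part of the admissible angle region (Theorem 1). Sufficiency is a short adaptation of the idea of [7]. Necessity is the new part, and it answers (i) in the negative.
- We show that above $1/4$, certified networks with a single lossy line are dynamically universal. One rotor angle can be made to obey, to any accuracy, a second-order equation with any continuous fading-memory feedback, subject to a bound and a condition on constant histories (Theorem 2). Periodic orbits and chaos follow (Theorem 3).

Approximation of fading-memory operators goes back to Boyd and Chua [14], and oscillator networks with weights of both signs are universal approximators [15]. In the static networks of [16], positive differential conductances yield only monotone maps, and universality comes from negative ones. In our networks all synchronizing coefficients stay positive. Amplification of angle signals comes instead from the overshoot of slightly underdamped machines.

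Section II fixes the model. Section III proves an approximation theorem for circuits with overshoot. Section IV states the threshold and the universality result, Section V treats periodic and chaotic solutions, and Section VI concludes. The three theorems are proved in the appendices.

## II. Background

### A. Notations

For a signal $z$, its *history* at time $t$ is $z_t(s)=z(t+s)$, $s\le0$. We use the supremum norm $\|\cdot\|_\infty$ and the fading-memory norm
$$\|u\|_*=\sup_{s\le0}e^{s/2}|u(s)|.$$
Given $U>0$, let $K$ be the set of bounded $u\in C^1(-\infty,0]$ with Lipschitz derivative such that
$$|\ddot u+2\dot u+u|\le U\quad\text{a.e.}$$
Each $u\in K$ is the convolution of $se^{-s}$ with a function bounded by $U$. Hence $|u|,|\dot u|\le U$ and $|\ddot u|\le4U$. The set $K$ is convex, and it is compact for $\|\cdot\|_*$ by the Arzelà–Ascoli theorem. Convergence in $K$ is locally uniform convergence of $u$ and $\dot u$.

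### B. Multi-Machine Swing Equations

Consider $n\ge2$ machines with voltage magnitudes $V_i$ and symmetric reduced admittance matrix $Y_{ik}\angle\theta_{ik}$. Put $a_{ik}=V_iV_kY_{ik}$ and $\psi_{ik}=\theta_{ik}-\pi/2$. Absorbing the synchronous speed into $M_i,D_i>0$ and the self-conductance into $P_i$, we write the model of [1] as
$$\dot\delta_i=\omega_i,\qquad M_i\dot\omega_i+D_i\omega_i=P_i+\sum_{k\ne i}a_{ik}\sin(\delta_k-\delta_i+\psi_{ik}).\tag{1}$$
A *line* is a pair with $a_{ik}>0$. Its loss angle $\psi_{ik}\in[0,\pi/2)$ satisfies $\tan\psi_{ik}=R/X$. Any symmetric choice of these data is realized by passive lines with $V_i=1$. We identify states that differ by a common rotation of all angles, so the state space is $\mathcal X\cong\mathbb R^{2n-1}$.

The synchronizing coefficients $w_{ik}(\delta)=a_{ik}\cos(\delta_k-\delta_i+\psi_{ik})$ define a Laplacian $L(\delta)$ with $L_{ik}=-w_{ik}$ and $L_{ii}=\sum_{k\neq i}w_{ik}$. They are positive for all lines on the convex set
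$$\Delta=\{\delta:\ |\delta_i-\delta_k|<\pi/2-\psi_{ik}\ \text{ for all lines}\}.$$
The set $\Omega$ of [1] is $\Delta\times\{0\}$.

### C. The Certificate

For $\gamma>0$, consider the condition
$$L_{ii}(\delta)\le\gamma\,\frac{D_i^2}{M_i}\quad\text{for all }i.\tag{$\mathbf C_\gamma$}$$
Suppose that the network is connected and that $(\mathbf C_{1/2})$ holds at $\delta\in\Delta$. By [1, Theorem 1] and its proof, all nonzero eigenvalues of the Jacobian of (1) at $\delta$ have negative real part, and if $(\delta,0)$ is an EP then it is asymptotically stable.

**Definition 1.** A solution is *cohesive* if, for $t\ge0$, its angles stay in a compact subset of $\Delta$ modulo rotation. A network is *$\gamma$-certified* if it is connected and
$$\sum_{k\ne i}a_{ik}<\gamma\,\frac{D_i^2}{M_i}\quad\text{for all }i.$$

A $\gamma$-certified network satisfies $(\mathbf C_\gamma)$ at every state.

## III. Overshoot and Approximation by Circuits

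### A. Circuits

Fix $\gamma_0\in(1/4,1/2)$. For $0<\tau\le1$ and a bounded continuous signal $u$, let $y=H_\tau u$ be the bounded solution of
$$\gamma_0\tau^2\ddot y+\tau\dot y+y=u.\tag{2}$$
This is a linearized machine that follows one neighbor and satisfies $(\mathbf C_{\gamma_0})$. Explicitly,
$$H_\tau u(t)=\int_0^\infty h(s)u(t-\tau s)\,ds,\qquad h(s)=\frac{e^{-s/(2\gamma_0)}\sin\nu s}{\gamma_0\nu},$$
where $\nu=\sqrt{4\gamma_0-1}/(2\gamma_0)$. We have $\int h=1$ and $|h(s)|=O(e^{-s})$. The overshoot is expressed by
$$h<0\ \text{ on }(\pi/\nu,2\pi/\nu),\qquad\int_{\pi/\nu}^\infty h<0,\qquad\int_0^\infty|h|>1.\tag{3}$$

**Definition 2.** A *circuit* is an operator built from the input signal and the zero signal by finitely many of these operations: adding a constant; taking the mean, minimum or maximum of two signals; applying a delay $S_au=u(\cdot-a)$ with $a\ge0$; and applying a filter $H_\tau$.

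Neither subtraction nor multiplication by a constant larger than one is among the operations. The following properties hold by induction.

- **(P1)** A circuit is causal, time-invariant, and Lipschitz for $\|\cdot\|_*$. It is therefore Lipschitz for $\|\cdot\|_\infty$ with the same constant.
- **(P2)** A circuit maps constants to constants by a nondecreasing 1-Lipschitz function.
- **(P3)** If $\Phi$ is a circuit and $c\ne0$, then $u\mapsto c\,\Phi(u/c)$ is a circuit with the same Lipschitz constants. Dividing all delays and time constants by some $\Lambda\ge1$ also gives a circuit.

We use Stone's lattice theorem [17]. It states that a sublattice of $C(Z)$, with $Z$ compact, approximates $f\in C(Z)$ uniformly if it interpolates $f$ at every pair of points.

**Lemma 1.** *Let $Z$ be a compact metric space, $\mathcal G\subset C(Z)$ and $f\in C(Z)$. Suppose that whenever $f(p)>f(p')$, some $\varphi\in\mathcal G$ satisfies $\varphi(p)-\varphi(p')\ge f(p)-f(p')$. Then $f$ is a uniform limit of finite max–min combinations of constants and functions $\varphi+c$ with $\varphi\in\mathcal G$, $c\in\mathbb R$.*

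*Proof.* The function $\min\{\varphi-\varphi(p')+f(p'),\,f(p)\}$ agrees with $f$ at $p$ and $p'$. If $f(p)=f(p')$, a constant does. ∎

### B. Amplifying a Sinusoid

Since $\gamma_0<1/2$, each $H_\tau$ attenuates every sinusoid. This fact underlies the certificate of [1]. Minima and maxima overcome it.

**Lemma 2.** *There are $q>1$ and $C_1\ge1$ such that, for every $m\ge1$, some circuit $\Psi_m$ is $C_1^m$-Lipschitz for $\|\cdot\|_*$ and satisfies*
$$\Psi_m0=0,\qquad\|\Psi_m\sin-q^m\sin\|_\infty\le1.$$

*Proof.* Let $\chi(s)=2|\sin(s/2)|$, so that $\chi(t-t')$ is the chordal metric on $\mathbb R/2\pi\mathbb Z$. Let $\mathcal L$ be the set of functions that are 1-Lipschitz for this metric. We claim that there is $q>1$ such that, for all $p,p'$, some $f\in\mathcal L$ and $\tau\le1$ satisfy
$$H_\tau f(p)-H_\tau f(p')\ge q\,\chi(p-p').\tag{4}$$
The set $\mathcal L$ is invariant under translation and change of sign. It therefore suffices to treat one pair with $p-p'=s$ for each $s\in(0,\pi]$.

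*Small $s$.* Since $\int|h|>1$, there is $\phi\in C_c^1(\mathbb R)$ with $\|\phi'\|_\infty<1$ and
$$(H_1\phi)'(0)=\int_0^\infty h(t)\phi'(-t)\,dt>1.$$
Thus $H_1\phi(s_1)-H_1\phi(0)>q_1s_1$ for some $s_1>0$ and $q_1>1$. Put $\tau=s/s_1$, and let $f$ be the periodic function equal to $\tau\phi(t/\tau)$ on $[-\pi,\pi]$. Its slope is at most $\|\phi'\|_\infty<1$ and its oscillation is $O(\tau)$, so $f\in\mathcal L$ for small $s$. Moreover,
$$H_\tau f(s)-H_\tau f(0)=\tau\big(H_1\phi(s_1)-H_1\phi(0)+o(1)\big)\ge q_1s\ge q_1\chi(s)$$
for all $s$ in some interval $(0,s_0]$.

*Fixed $s\in[s_0,\pi]$.* Choose a nonzero $\phi\ge0$ in $C_c^1(\pi/\nu,2\pi/\nu)$ with $\|\phi'\|_\infty<1-\cos(s/2)$. Let $I_\pm$ be short intervals centered at $\pm s/2$, independent of $\tau$, and define
$$f(t)=\sin t\ \text{ on }I_-,\qquad f(t)=\sin t-\tau\phi\Big(\frac{s/2-t}{\tau}\Big)\ \text{ on }I_+.$$
If the intervals are short enough, then $|f'|$ is bounded by a constant less than one, and $f$ is 1-Lipschitz for the chordal metric on each of them. For $t\in I_+$, $t'\in I_-$ and small $\tau$,
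$$0<f(t)-f(t')\le\sin t-\sin t'\le\chi(t-t').$$
By McShane's extension theorem, $f$ extends to a member of $\mathcal L$, and then $|f|\le3$. We have $H_\tau\sin t=\sin t-\tau\cos t+O(\tau^2)$. The values of $f$ outside $I_\pm$ make an exponentially small contribution to $H_\tau f(\pm s/2)$. By (3), for small $\tau$,
$$H_\tau f(s/2)-H_\tau f(-s/2)=\chi(s)-\tau\int h\phi+O(\tau^2)>\chi(s).$$
With $f$ and $\tau$ fixed, the ratio of the left side to $\chi(s)$ is continuous in $s$. Compactness of $[s_0,\pi]$ now proves (4).

By (4) and Lemma 1, $q\sin$ is a uniform limit of max–min combinations of constants and functions $H_\tau f+c$ with $f\in\mathcal L$. Next,
$$\max_{0\le a\le2\pi}\big(\sin(p-a)-\sin(p'-a)\big)=\chi(p-p'),$$
so Lemma 1 approximates each $f\in\mathcal L$ in the same way by delayed sines. For every $\eta>0$ we thus obtain a circuit $\Phi$ with $\|\Phi\sin-q\sin\|_\infty\le\eta$. Each path from its input to its output contains one delay of at most $2\pi$ and one filter. Its Lipschitz constant is therefore at most
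$$C_1=e^{\pi}\int_0^\infty|h(s)|e^{s/2}\,ds,$$
which does not depend on $\eta$.

By (P3), $\Psi u=\frac12\big(\Phi u-\Phi(-u)\big)$ is a circuit. It has the same two properties, because $-\sin=S_\pi\sin$, and it satisfies $\Psi0=0$. Compose the circuits $u\mapsto q^l\Psi(u/q^l)$ for $l=0,\dots,m-1$, and take $\eta$ small in terms of $m$. ∎

### C. Approximation of Functionals

The amplifier magnifies any difference between two histories, provided that one of them moves.

**Lemma 3.** *Let $u,v\in K$ be distinct and not both constant. As $\Phi$ ranges over all circuits, $\Phi u(0)-\Phi v(0)$ is unbounded above and below.*

*Proof.* There is $t_0<0$ at which $u\ne v$ and one of $\dot u,\dot v$ is nonzero. Otherwise $(u-v)^2$ would have zero derivative, so $u\neq v$ everywhere, and both histories would be constant. By symmetry and (P3), we may assume $\dot u(t_0)>0$.

Put $\Theta y=\min\{y,u(t_0)\}$ and $t_1=t_0+\tau\pi/\nu$. Dominated convergence and (3) give
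$$\lim_{\tau\to0}(H_\tau\Theta u)'(t_1)=\dot u(t_0)\int_{\pi/\nu}^\infty h<0.$$
Fix a small $\tau$ with $t_1<0$, and set $R_+=S_{-t_0}$ and $R_-=S_{-t_1}H_\tau\Theta$. Let $\varsigma$ be the sign of $u(t_0)-v(t_0)$. There are $T,\lambda>0$ such that, for all $t,t'\in I=[-T,0]$,
$$(R_+u)'(t)\ge\lambda,\qquad(R_-u)'(t)\le-\lambda,\qquad\varsigma\big(R_+u(t)-R_+v(t')\big)\ge2\lambda.\tag{5}$$

Let $\Lambda\ge1$ and $c=\lambda/\Lambda$. Let $Z$ consist of two disjoint copies of $I$. A circuit $R$ defines a function on $Z$, equal to $Ru$ on the first copy and $Rv$ on the second. Fix a sign, and let $f=\pm c\cos\Lambda t$ on the first copy and $f=-\varsigma c$ on the second. By (5), Lemma 1 applies to $f$ with $\mathcal G=\{R_+,R_-\}$. Hence some circuit $R$ approximates $f$ within $ce^{-\Lambda T/2}$. We clip its output to $[-c,c]$.

Measure amplitude in units of $c$ and time in units of $1/\Lambda$. Then $Ru$ and $Rv$ are within $2e^{-\Lambda T/2}$ of $\pm\cos$ and $-\varsigma$, respectively, in the norm $\|\cdot\|_*$. Let $\Phi$ be $R$ followed by $\Psi_m$ acting in these units, which is a circuit by (P3). By (P2), $|\Psi_m(-\varsigma)|\le1$. Therefore
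$$\pm\big(\Phi u(0)-\Phi v(0)\big)\ge\frac\lambda\Lambda\Big(q^m-2-4C_1^me^{-\Lambda T/2}\Big).$$
With $\Lambda=m^2$, the right side tends to infinity. ∎

Call $F\in C(K)$ *admissible* if its restriction to the constant histories is nondecreasing and 1-Lipschitz. For example, every continuous $F$ that vanishes on constants is admissible.

**Proposition 1.** *A functional on $K$ is a uniform limit of circuit outputs $u\mapsto\Phi u(0)$ if and only if it is admissible.*

*Proof.* Necessity follows from (P1) and (P2). For sufficiency, apply Lemma 1 with $Z=K$. The identity circuit handles pairs of constants, and Lemma 3 handles all other pairs. ∎

## IV. The Certificate Along Trajectories: A Sharp Threshold

We now state the main results.

**Theorem 1.** *The following statement is true if $0<\gamma\le1/4$ and false for every $\gamma>1/4$: in every connected network with an EP in $\Omega$, every cohesive solution that satisfies $(\mathbf C_\gamma)$ at all times $t\ge0$ converges to that EP.*

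Appendix I contains the proof. The negative half rests on the next result, in which the machines are numbered from $0$.

**Theorem 2.** *Let $\gamma\in(1/4,1/2]$, $\psi\in(0,\pi/2)$ and $U,\varepsilon>0$, and let $F:K\to(-U,U)$ be admissible. There exist a $\gamma$-certified network, an amplitude $A>0$ and a compact set $\mathcal T\subset K\times\mathcal X$ with the following properties, where $z=(\delta_1-\delta_0)/A$.*

*(a) One line has loss angle $\psi$ and all others are lossless. The network has an asymptotically stable EP in $\Omega$.*

*(b) Every $(u,\mathbf s)\in\mathcal T$ has $\delta\in\Delta$ and $(z,\dot z)=(u(0),\dot u(0))$. There is a homeomorphism $\mathcal T\to K\times B$ that preserves the first component, where $B\subset\mathbb R^{2n-3}$ is compact and convex with nonempty interior.*

*(c) Given $(u,\mathbf s)\in\mathcal T$, let $\mathbf s(t)$ solve (1) with $\mathbf s(0)=\mathbf s$, and extend $z$ to negative times by $u$. Then, for all $t\ge0$, we have $(z_t,\mathbf s(t))\in\mathcal T$ and*
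$$\big|\ddot z+2\dot z+z-F(z_t)\big|<\varepsilon.\tag{6}$$

The proof is in Appendix II. The history $u$ serves only to select the initial state. The network itself is autonomous and has no delays.

**Remark 1.** Along all these solutions the Jacobian is stable at every instant. The index $\mathcal S_i=L_{ii}-D_i^2/(2M_i)$, used in [1] to measure the degree of stability, stays below $-(1/2-\gamma)D_i^2/M_i$. This does not conflict with [1, Theorem 1], which is a local statement.

**Remark 2.** The lossy line cannot be dropped. In a lossless network with an EP in $\Omega$, the energy is nonincreasing and the potential is strictly convex on $\Delta$ modulo rotation. LaSalle's principle then makes every cohesive solution converge.

## V. Periodic and Chaotic Oscillations

A suitable choice of $F$ prescribes the map from one peak of the rotor angle to the next.

**Theorem 3.** *Let $\gamma\in(1/4,1/2]$, $\psi\in(0,\pi/2)$ and $\varepsilon>0$, and let $g:[1,2]\to(1,2)$ be continuous. There exist a $\gamma$-certified network with property (a) of Theorem 2, an amplitude $A>0$, and a compact forward-invariant set $\mathcal W\subset\mathcal X$ on which $\delta\in\Delta$, such that the following hold.*

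*(a) Along every solution in $\mathcal W$, the signal $z=(\delta_1-\delta_0)/A$ oscillates forever. Its successive local maxima have times $t_k$ and heights $r_k\in[1,2]$ with*
$$|t_{k+1}-t_k-2\pi|<\varepsilon,\qquad|r_{k+1}-g(r_k)|<\varepsilon,$$
*and $z$ falls below $-1/2$ between any two of them.*

*(b) The set $\mathcal W$ has nonempty interior and contains a periodic orbit.*

*(c) If $g(1.2)=g(1.8)=1.1$, $g(1.4)=g(1.6)=1.9$ and $\varepsilon\le1/20$, then the dynamics on $\mathcal W$ has positive topological entropy.*

The proof is in Appendix III. By (b), no function can decrease strictly along all nonstationary cohesive solutions of these networks, although the certificate holds throughout $\Delta$.

**Remark 3.** We do not claim that benchmark grids behave in this way. We give no bound on the number of machines, the ratings span many orders of magnitude, and the amplitude $A$ is small. Some lines operate close to the boundary of $\Delta$, though at a fixed positive distance from it. We also do not claim that the periodic orbit is itself attracting, only that it lies in the trapping set $\mathcal W$.

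## VI. Conclusions and Outlook

The condition $L_{ii}\le\gamma D_i^2/M_i$ gives different guarantees at different constants. With $\gamma=1/2$ it certifies an EP. It certifies convergence of cohesive trajectories exactly when $\gamma\le1/4$. A monitor that is meant to exclude sustained oscillations in all networks by a test of this form must therefore require $\sqrt2$ times the damping required in [1]. Above $1/4$, one lossy line allows periodic and chaotic motion. It remains open how the threshold changes when the number of machines, the spread of their ratings, or the line angles are bounded.

## Appendix I. Proof of Theorem 1

For $\gamma>1/4$, apply Theorem 3 with $\min\{\gamma,1/2\}$. Now let $\gamma\le1/4$. The proof has two steps.

**Step 1: The frequencies synchronize.** Differentiating (1) gives $M\ddot\omega+D\dot\omega+L(\delta(t))\omega=0$, where $M$ and $D$ are diagonal. Following the idea of [7], put $\tau_i=2M_i/D_i$ and $\xi_i=\omega_i+\tau_i\dot\omega_i$. Then
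$$\dot\omega_i=\frac{\xi_i-\omega_i}{\tau_i},\qquad\dot\xi_i=\Big(\frac1{\tau_i}-\frac{2L_{ii}}{D_i}\Big)(\omega_i-\xi_i)+\frac2{D_i}\sum_{k\ne i}w_{ik}(\omega_k-\xi_i).$$
The first coefficient in the second equation is nonnegative by $(\mathbf C_{1/4})$. Thus $y=(\omega,\xi)$ solves $\dot y=Q(t)y$, where $Q(t)$ is bounded and has zero row sums and nonnegative off-diagonal entries.

By cohesiveness, these entries are bounded below by a positive constant on a fixed strongly connected digraph. The transition matrices over unit time intervals are therefore stochastic, with all entries bounded below by a positive constant. Hence $\max y$ is nonincreasing, $\min y$ is nondecreasing, and their difference decays exponentially. It follows that $\omega\to\bar\omega\mathbf 1$, $\dot\omega\to0$, and $\delta$ converges modulo rotation to some $\bar\delta\in\Delta$.

**Step 2: The limit is the EP.** Let $(\delta^*,0)\in\Omega$ be the EP. Subtracting the two power balances gives
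$$\bar\omega D\mathbf 1=-\bar L(\bar\delta-\delta^*),$$
where $\bar L$ is the average of $L$ over the segment from $\delta^*$ to $\bar\delta$. Since $\Delta$ is convex, $\bar L$ has positive weights on all lines. The right side is nonpositive at a largest entry of $\bar\delta-\delta^*$ and nonnegative at a smallest one. Hence $\bar\omega=0$, and connectedness makes $\bar\delta-\delta^*$ a multiple of $\mathbf 1$. ∎

## Appendix II. Proof of Theorem 2

Decrease $\varepsilon$ so that $\max|F|+\varepsilon<U$. We first build a one-way model, in which each machine feels only its parents, and show that it tolerates small disturbances. We then realize it with symmetric lines by making each machine much smaller than its parents. A similar decoupling of layers is used in [16]. The lossy line closes the loop by letting the smallest machine drive a large one.

**Step 1: A circuit without delays.** Proposition 1 gives a circuit with
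$$|\Phi u(0)-F(u)|<\varepsilon/2\quad\text{on }K.\tag{7}$$
Let $H^\circ_\tau$ be the filter (2) with $\gamma_0$ replaced by $1/4$. Its kernel $4se^{-2s}$ is a probability density. Thus $(H^\circ_{a/m})^m$ averages its input over a delay with mean $a$ and variance $a^2/(2m)$. By (P1), all internal signals of $\Phi$ are Lipschitz in time, uniformly over $K$. Replacing each $S_a$ with $a>0$ by $(H^\circ_{a/m})^m$ changes the output by $O(m^{-1/2})$, so (7) persists for large $m$.

List the signals of the new circuit, for input $z$, as
$$\zeta_0=0,\quad\zeta_1=z,\quad\zeta_2,\ \dots,\ \zeta_N=\Phi z.$$
Each $\zeta_l$ with $l\ge2$ arises from earlier signals by adding a constant, by a mean, minimum or maximum, or by a filter. We include $\zeta_2=(\zeta_0+\zeta_1)/2$ so that the network will be connected. The present values of all $\zeta_l$, and of $\dot\zeta_l$ for filter outputs, are continuous functions of $z_t\in K$. In particular, they are bounded.

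**Step 2: Static machines.** A *static machine* $i$ has one or two parents and is subject to the force
$$f_i(x)=p_i+\sum_{k\text{ parent of }i}\sin(x_k-x_i).$$
Its *rest angle* $x_i^\circ$ is the value of $x_i$ at which $f_i=0$ and all $|x_k-x_i|<\pi/2$. Where it exists, it is a smooth function of the parents' angles. Its partial derivatives are proportional to $\cos(x_k-x_i^\circ)>0$ and sum to one. It is therefore nondecreasing and 1-Lipschitz for the maximum norm on each of the convex domains below.

For two parents, let $\bar x$ be their mean and $d$ half their difference. We use three types.

- *Shift:* one parent $k$ and $p_i=\sin c$ with $|c|<\pi/2$. Then $x_i^\circ=x_k+c$.
- *Mean:* two parents with $|d|<\pi/2$ and $p_i=0$. Then $x_i^\circ=\bar x$.
- *Bend:* two parents with $|d|\le\alpha/2$ and $p_i=-2\cos\alpha$, where $0<\alpha<1$.

For a bend, $f_i=2\sin(\bar x-x_i)\cos d-2\cos\alpha$, so
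$$x_i^\circ=\bar x-\frac\pi2+r,\qquad r=\arccos\frac{\cos\alpha}{\cos d}.$$
Indeed, $\cos^2d\ge(1+\cos\alpha)/2>\cos\alpha$ gives $|d|<r\le\alpha$, so both line angles $\pi/2-r\pm d$ lie in $(0,\pi/2)$.

A bend followed by the shift $\pi/2-\alpha$ computes $G=\bar x-(\alpha-r)$. Since $G(x,x)=x$, monotonicity gives $G(x,x')\ge\min\{x,x'\}$. Also,
$$(\alpha-r)\sin\alpha\ge\cos r-\cos\alpha=(\sec d-1)\cos\alpha\ge\tfrac12d^2\cos\alpha.$$
With $\beta=\cot\alpha$, the bound $\cosh\beta d\le e^{\beta^2d^2/2}$ yields the Hopf–Cole type inequality
$$e^{-\beta G(x,x')}\ge\tfrac12\big(e^{-\beta x}+e^{-\beta x'}\big).\tag{8}$$

We now approximate $\min\{x,x'\}$ for $|x-x'|\le1$. Let $J\ge2/\alpha$ be a power of two. Repeated means produce $\xi_j^0=x+(x'-x)j/J$ for $0\le j\le J$. Set $\xi_j^0=x$ for $j<0$ and $\xi_j^0=x'$ for $j>J$, and define
$$\xi_j^{m+1}=G(\xi_j^m,\xi_{j+1}^m).$$
Since $G$ is 1-Lipschitz, $|\xi^m_{j+1}-\xi^m_j|\le\alpha/2$ throughout. Thus every bend has $|d|\le\alpha/4$. By (8),
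$$e^{-\beta\xi^{2m}_{-m}}\ge4^{-m}\sum_{l=0}^{2m}\binom{2m}{l}e^{-\beta\xi^0_{l-m}}\ge\tfrac13\big(e^{-\beta x}+e^{-\beta x'}\big)$$
once $m$ is large in terms of $J$. Therefore
$$0\le\xi^{2m}_{-m}-\min\{x,x'\}\le\tan\alpha\,\log3.$$
Only finitely many machines are involved. We have obtained an acyclic block that computes the minimum to any accuracy. Reversing the signs of all $p_i$ gives a block for the maximum.

**Step 3: The one-way model.** Consider a filter $l$, with equation $c\tau^2\ddot\xi+\tau\dot\xi+\xi=f$ and $c\in\{1/4,\gamma_0\}$. A suitably scaled quadratic Lyapunov function gives a norm $\|\cdot\|_l$ on $\mathbb R^2$ such that $\|(\xi,\dot\xi)\|_l$ has negative derivative whenever it is positive and at least $|f|$. Choose $C_l'$ with $|\xi|\le C_l'\|(\xi,\dot\xi)\|_l$.

Put $\Gamma_0=\Gamma_1=0$. If operation $l$ is a filter, put
$$\rho_l=\Gamma_{l-1}+2,\qquad\Gamma_l=\max\{\Gamma_{l-1},C_l'\rho_l\}.$$
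Otherwise put $\Gamma_l=\Gamma_{l-1}+1$. These constants, and those implied in the terms $O(A^j)$ below, depend only on the circuit and $U$. We fix $A>0$ small in terms of them and of $\varepsilon$.

Let $x_0=0$ and $x_1=Az$. Replace each operation by a block: a shift by $A$ times its constant, a mean, a minimum or maximum block of accuracy $A^2/2$, or a single *filter machine*. Let $y_l$ be the output angle of block $l$, with $y_0=x_0$ and $y_1=x_1$.

Append a static machine $o$ that shifts $y_N$ by $\psi-\pi/2$. Number the new machines $2,\dots,o$ so that parents come first. One further machine $b$ is the parent of machine $1$. For a large parameter $Y$, put
$$\varrho=Y^{-2/3},\qquad\vartheta=x_o-x_b+\pi/2-\psi.$$
The one-way model with disturbances $e_i$ is
$$\begin{aligned}
\ddot x_1+2\dot x_1&=\sin(x_b-x_1)+e_1,\\
c\tau^2\ddot x_i+\tau\dot x_i&=\sin(x_k-x_i)+e_i&&\text{(filter machine with parent }k),\\
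d_i\dot x_i&=f_i(x)+e_i&&\text{(static machine)},\\
\dot x_b&=Y\big[\cos(2\psi+\varrho)-\cos(2\psi+\vartheta)\big]+e_b.
\end{aligned}\tag{9}$$
The constants $d_i>0$ are chosen in Step 4. We impose four constraints.

- **(T1)** $z_t\in K$.
- **(T2)** $\|(y_l-A\zeta_l,\ \dot y_l-A\dot\zeta_l)\|_l\le\rho_lA^2$ for each filter $l$.
- **(T3)** $|x_i-x_i^\circ|\le\kappa$ for each static machine, with $x_i^\circ$ evaluated at the actual angles of its parents.
- **(T4)** $|\vartheta-\varrho|\le\varrho/2$.

Within a block, the errors allowed by (T3) add up to at most $o\kappa$, because rest angles are 1-Lipschitz. Choose $\kappa>0$ with $o\kappa<\min\{A^2/2,\alpha/4\}$. By induction over the machines, (T1)–(T3) imply that every bend has $|d|<\alpha/2$, that all rest angles are defined, and that
$$|y_l-A\zeta_l|\le\Gamma_lA^2.\tag{10}$$
In particular, $y_l=O(A)$. Decrease $\kappa$ so that the line angles between the static machines and their parents stay in a compact subset of $(-\pi/2,\pi/2)$. When $\varrho\le A^2$, (T4) also gives
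$$x_b=A\zeta_N+O(A^2).\tag{11}$$

**Step 4: The motion points strictly inward.** On (T3), the derivative $\partial f_i/\partial x_i$ is negative and bounded away from zero. Hence there is $\eta\in(0,A^2]$, independent of $Y$ and the $d_i$, such that $\mp f_i\ge3\eta$ whenever $x_i=x_i^\circ\pm\kappa$. Consider an instant at which (T1)–(T4) hold and all $|e_i|\le\eta$.

For (T1), equations (9) and (11) give $\ddot z+2\dot z+z=\zeta_N+O(A)$. Together with (7), this proves (6). In particular, $|\ddot z+2\dot z+z|<U$.

For (T2), let $l'<l$ be the input of filter $l$. The error $\xi=y_l-A\zeta_l$ satisfies
$$c\tau^2\ddot\xi+\tau\dot\xi+\xi=(y_{l'}-A\zeta_{l'})+O(A^3)+e_i.$$
By (10), the right side is at most $\rho_lA^2$ in absolute value. So the norm in (T2) is strictly decreasing when that constraint is active.

For (T3), the speeds of machines $0$ and $1$ and of the filter machines are bounded by (T1) and (T2). A static machine $k$ has speed at most $5/d_k$. Choose the $d_i$ in increasing order of $i$, so that $d_i$ times the speed bound of each parent is at most $\eta$. Then $d_i|\dot x_i^\circ|\le\eta$. At $x_i=x_i^\circ\pm\kappa$ we obtain
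$$\pm d_i\frac d{dt}(x_i-x_i^\circ)\le-3\eta+\eta+\eta<0.$$

For (T4), at $\vartheta=\varrho\pm\varrho/2$ the first term of $\dot x_b$ equals $\pm(\frac12\sin2\psi+o(1))Y^{1/3}$ as $Y\to\infty$. Since $|\dot x_o|\le5/d_o$, we have $\pm\dot\vartheta<0$ for all large $Y$.

**Step 5: The actual network.** Let $\sigma\in(0,1/2)$ and $\mu>0$.

- Join each machine $i\in\{1,\dots,o\}$ to each of its parents by a lossless line of weight $\sigma^i$, merging parallel lines.
- Join $o$ and $b$ by a line of weight $Y$ and loss angle $\psi$.
- For $1\le i\le o$, let $M_i,D_i,P_i$ be $\sigma^i$ times the corresponding coefficients in (9), with two exceptions. Static machines get $M_i=\mu D_i$, and $P_o$ is lowered by $Y$.
- Put $M_b=\mu$, $D_b=1$ and $P_b=Y\cos(2\psi+\varrho)$.
- Put $M_0=D_0=1/\mu$ and $P_0=0$.

Call the static machines and $b$ *light*. Define $x_i=\delta_i+\mu\omega_i-\delta_0$ for light machines and $x_i=\delta_i-\delta_0$ for the others. For a light machine, $D_i\dot x_i$ equals the right side of the second equation in (1) minus $D_i\omega_0$.

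Choose $W$, independent of $\mu$, larger than $\sum_ka_{0k}$ and larger than $(|P_i|+\sum_ka_{ik})/D_i$ for every light $i$. Add a last constraint.

- **(T5)** $|\omega_0|\le\mu W$, and $|\omega_i|\le W$ for every light $i$.

By (1), the motion points strictly inward on (T5), and $|\dot\omega_0|\le2\mu W$.

Evaluated at the angles $x$, the lossy line exerts the force $-Y\cos(2\psi+\vartheta)$ on $b$ and the force $Y\cos\vartheta$ on $o$. Divide equation $i$ by $\sigma^i$ for $1\le i\le o$. Under (T4) and (T5), system (1) then takes the form (9), and each $e_i$ is a sum of terms of three kinds:

1. The lines to the children of $i$ contribute at most $2\sum_{j\ge1}\sigma^j\le4\sigma$.
2. At $o$, the lossy line contributes at most $\sigma^{-o}Y(1-\cos\vartheta)\le2\sigma^{-o}Y^{-1/3}$.
3. The motion of machine $0$ and the replacement of $\delta$ by $x$ contribute $O(\mu)$, with a constant that depends on $\sigma$ and $Y$.

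Choose $\sigma$ small, then $Y$ large, and then $\mu$ small. This gives $|e_i|\le\eta$ for all $i$.

The same choices make the network $\gamma$-certified, provided that we took $\gamma_0\in(1/4,\gamma)$ in Section III. Indeed, $M_i\sum_ka_{ik}/D_i^2$ is at most $\gamma_0(1+4\sigma)$ for machine $1$ and the filter machines, and it is $O(\mu)$ for all others.

The constraints also imply $\delta\in\Delta$. For the angles $x$, the lossless lines were treated in Step 3, and the lossy line has $x_b-x_o=\pi/2-\psi-\vartheta$ with $\varrho/2\le\vartheta\le3\varrho/2$. The margins do not depend on $\mu$, and passing from $x$ to $\delta$ changes angle differences by at most $2\mu W$.

**Step 6: Conclusion.** Let $\mathcal T$ be the set of pairs $(u,\mathbf s)\in K\times\mathcal X$ with $(z,\dot z)=(u(0),\dot u(0))$ that satisfy (T2)–(T5). The quantities constrained in (T2)–(T5) range over a product $B$ of ellipses and intervals. There are two coordinates for each machine other than $0$ and $1$, and one for $\omega_0$. Given $u$, these coordinates and the state determine each other continuously, one machine after another. This proves (b).

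The set $\mathcal T$ is closed. By Steps 4 and 5, a solution that is in $\mathcal T$ at some time remains there slightly longer. Hence it never leaves, which proves (c).

We now have a continuous semiflow on the compact convex set $K\times B$. By Schauder's theorem its time-$1/m$ map has a fixed point, and any limit point of these as $m\to\infty$ is a rest point. There $\delta\in\Delta$, and all machines share one frequency $\bar\omega$. Replace $P_i$ by $P_i-\bar\omega D_i$ and $\omega$ by $\omega-\bar\omega\mathbf 1$. This leaves the evolution of all angle differences unchanged and turns the rest point into an EP in $\Omega$. It is asymptotically stable by [1, Theorem 1], which proves (a). ∎

## Appendix III. Proof of Theorem 3

The proof has four steps.

**Step 1: Model swings.** Choose a smooth function $\phi$ with $0\le\phi'\le1$ that equals $0$ on $(-\infty,\pi/4]$ and $1$ on $[3\pi/4,\infty)$. For $r\in[1,2]$, put
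$$X_r(s)=\big[r+(g(r)-r)\phi(s)\big]\cos s,\qquad v_r=\ddot X_r+X_r.$$
Then $v_r$ vanishes outside $[\pi/4,3\pi/4]$. On that interval $\dot X_r<0$, because the bracket is at least $1$, $|g(r)-r|<1$, and $|\cos s|\le\sin s$. The critical points of $X_r$ in $[0,7]$ are therefore $0$, $\pi$ and $2\pi$. They are nondegenerate, with values $r$, $-g(r)$ and $g(r)$.

A *swing of length* $s\in[0,7]$ is a function $y$ with Lipschitz derivative such that
$$r:=y(0)\in[1,2],\qquad\dot y(0)=0,\qquad|\ddot y+y-v_r|\le\eta\ \text{ a.e. on }[0,s].$$
Every swing extends to one of length $7$. By variation of constants, $y-X_r$ and its first two derivatives are bounded by $8\eta$.

Fix $\eta$ so small that every swing of length $7$ has $|\dot y|\le4$ and exactly three critical points, all uniformly nondegenerate. They are $0$, a minimum below $-1/2$, and a maximum at a time $T$ with
$$|T-2\pi|<\min\{\varepsilon,1/20\},\qquad y(T)\in(1,2),\qquad|y(T)-g(r)|<\varepsilon.\tag{12}$$

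**Step 2: The functional.** Take $U=9+\max_{r,s}|v_r(s)|$. Consider the pairs $(u,s)\in K\times[0,7]$ for which $u(\cdot-s)$ is a swing of length $s$. They form a compact set. Let $Z$ be its projection to $K$, and define
$$F(u)=2\dot u(0)+v_r(s),\qquad r=u(-s).$$
Suppose that $s'<s$ both qualify for the same $u$. Then $s-s'$ is the time $T$ of the longer swing. By (12), $s>3\pi/4$ and $s'\le7-T<\pi/4$, so the second term vanishes for both choices. Thus $F$ is well defined on $Z$, and it is continuous by compactness.

A constant history in $Z$ has $s=0$ and $F=0$. Set $F=0$ on all constants, and extend $F$ to $K$ by Tietze's theorem with $|F|\le U-1$. Then $F$ is admissible. Apply Theorem 2 with accuracy $\eta/2$.

**Step 3: The return map.** Let
$$\Sigma=\{(u,\mathbf s)\in\mathcal T:\ \dot u(0)=0,\ u(0)\in[1,2]\}.$$
Start from a point of $\Sigma$, and put $r=u(0)$. As long as $z|_{[0,t]}$ is a swing, (6) reads $|\ddot z+z-v_r|<\eta/2$ at time $t$. Since $\ddot z$ is continuous for $t\geq0$, a continuation argument shows that $z|_{[0,7]}$ is a swing. By (12), the solution returns to $\Sigma$ at time $T<7$. This time depends continuously on the initial point, because it is a simple zero of $\dot z$.

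Let $\mathcal W$ be the set of states reached from $\Sigma$ at times in $[0,7]$. It is compact and forward invariant, and (a) follows from Step 1.

The set $\Sigma$ is homeomorphic to a compact convex subset of $K\times B$. By Schauder's theorem the return map has a fixed point, which gives a periodic orbit in $\mathcal W$.

Next, take the constant histories $u\equiv r\in(1,2)$ together with the interior points of $B$. The corresponding states are a continuous injective image of an open subset of $\mathbb R^{2n-2}$. By invariance of domain, they form an open subset of the hyperplane $\{\dot z=0\}$ of $\mathcal X$. The flow is transverse to this subset, since $\ddot z<0$ there. Hence $\mathcal W$ has nonempty interior, which proves (b).

**Step 4: Entropy.** Let $I_0=[1.2,1.4]$ and $I_1=[1.6,1.8]$. Fix a point of $B$, and consider the arc in $\Sigma$ given by $u\equiv r_0\in[1,2]$. Each peak height $r_k$ is continuous on this arc.

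Suppose that $r_k$ takes all values in $[1.2,1.8]$ on some closed subarc. For either $j\in\{0,1\}$, a smaller closed subarc is mapped by $r_k$ onto $I_j$. On it, $r_{k+1}$ takes a value below $1.15$ and a value above $1.85$, so it again covers $[1.2,1.8]$. By induction, all $2^m$ itineraries of $(r_0,\dots,r_{m-1})$ through $I_0$ and $I_1$ occur.

Finally, suppose that two of these solutions stay within a small distance $c$ of each other in $(z,\dot z)$ on $[0,7m]$. Their peaks are uniformly nondegenerate, so each of the first $m$ peaks of one lies within time $O(c)$ of a peak of the other. Both start at a peak, and consecutive peaks are $2\pi\pm1/20$ apart. By induction the matched peaks have the same index, and their heights differ by $O(c)$, with a constant independent of $m$.

For a small fixed $c$, this difference is less than the gap between $I_0$ and $I_1$. Different itineraries therefore give $(7m,c)$-separated solutions, and the topological entropy is at least $(\log2)/7$. ∎
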